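\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eapp}{\mathcal{E}_{\mathrm{approx}}}
\newcommand{\GPo}{\mathrm{GP}_{\mathrm{oracle}}(n_*,K)}

\title{\bf A Short Proof of the Risk Decomposition for\\ Deep Jump Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite-sample risk decomposition of Xu and Park for Deep Jump Gaussian Processes (DJGP). Removing a neighbor from a local Gaussian process is the same as multiplying its covariances by zero. Gating, projection, and linearization errors therefore all perturb one $n\times n$ linear system, and a single deterministic inequality controls the three together. Taking $L^2$ norms gives the theorem. The argument needs no subset-stability hypothesis, permits unbounded noise, and has explicit constants. It also lowers the gating term from $\epsilon_n^{2/3}$ to $\epsilon_n$ and removes the ambient dimension as a factor in the inducing-point term.
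\end{abstract}

\section{Introduction}

This paper concerns the prediction error of local Gaussian process (GP) surrogates for functions that have jumps and many inputs. A local GP predicts from a few training points near the target \citep{gramacy2015}, and it is biased when some of them lie across a discontinuity. The Jump Gaussian Process (JGP) of \citet{park2022} learns a gate that discards such points. The Deep Jump Gaussian Process (DJGP) of \citet{xu2025} also learns a linear projection at each target, so that the gate and the GP act in a space of low dimension.

The main theorem of \citet[Theorem~1]{xu2025} bounds the DJGP risk by the risk of an oracle GP in that space, plus terms for approximation, projection, local geometry, noise, and gating. As outlined in their Section~4, the proof decomposes the error through reference predictors, bounds the linearization, gating, and projection effects in separate appendices, and then combines the bounds. The gating step assumes a subset-stability condition and yields $\epsilon_n^{2/3}$, where $\epsilon_n$ is the expected fraction of mislabeled neighbors.

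Each of these steps asks how stable a regularized kernel predictor is, a question with a long history. \citet{bousquet2002} study the removal of a training point. \citet{cortes2010} use the resolvent identity to bound the effect of a perturbed kernel matrix on kernel ridge regression, and our perturbation step follows their idea. \citet{christmann2018} vary the distribution, the regularization, and the kernel simultaneously, for Lipschitz losses. \citet{eckstein2023} prove a Wasserstein stability bound and apply it to regression after an estimated dimension reduction. We use none of these results as a black box.

Our approach is to handle the three effects in one step. We write the gate as a zero--one multiplier on the kernel, a familiar device from weighted least squares. Predictors built on different subsets then solve linear systems of the same size. A wrong label and a misplaced coordinate become errors of the same kind, since each alters one row and one column. One comparison leads directly from the learned local GP to the oracle, with no predictors in between and no splitting into good and bad events. The whole proof takes about a page.

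Section~\ref{sec:review} recalls the model, and Section~\ref{sec:gated} introduces the gated linear system. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes. The proofs are in Appendix~\ref{app:proofs}. Xu and Park defer several definitions and technical conditions to a supplement that was not available to us. We formulate these explicitly from their main text, and where that text admits several definitions of a predictor we prove the theorem for each.

\section{Review}\label{sec:review}

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|\V u\|_n=\|\V u\|/\sqrt n$ for $\V u\in\mathbb R^n$.

\subsection{Piecewise Continuous Surrogates}

The $N$ training inputs lie in $\mathcal X\subseteq\mathbb R^D$, and the responses are
\[
y_i=f(g(\V x_i))+\varepsilon_i,
\qquad
f=\sum_{m=1}^M f_m\,1_{\mathcal Z_m},
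\]
where $g:\mathcal X\to\mathbb R^K$ and the regions $\mathcal Z_m$ partition the latent space. Given a target $\V x_*$, renumber its $n$ nearest training inputs as $1,\dots,n$, breaking ties by index, and put
\[
\V d_i=\V x_i-\V x_*,\quad
\rho=\max_{i\le n}\|\V d_i\|,\quad
\V z_*=g(\V x_*),\quad
\V W_*=g'(\V x_*),\quad
\V\ell_i=\V z_*+\V W_*\V d_i .
\]
Thus $\V\ell_i$ is the linearization of $g(\V x_i)$, and $\rho$ is the radius that Xu and Park write $\rho_r(\V x_*)$. Let $m_*$ index the region of $\V z_*$. The true labels are $r_i^*=\mathbb I\{g(\V x_i)\in\mathcal Z_{m_*}\}$, and $n_*=\sum_i r_i^*$.

\subsection{Jump Gaussian Processes}

Take a GP with constant mean $\mu$, covariance $a\,C(\|\V z-\V z'\|)$, and working noise variance $a\lambda>0$. Here $C$ is a correlation function, so $C(0)=1$ and $|C|\le1$, and any length scale is absorbed in $C$. If a gate retains the neighbors in $S\subseteq\{1,\dots,n\}$, the posterior mean at the target is
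\begin{equation}\label{eq:jgp}
\mu+\V c_S^\top(\V C_S+\lambda\V I)^{-1}(\V y_S-\mu\V 1).
\end{equation}
The matrix $\V C_S$ holds the correlations among the retained points, and $\V c_S$ holds their correlations with the target. For empty $S$ the prediction is $\mu$.

\subsection{Deep Jump Gaussian Processes}

DJGP models each entry of a projection $\V W\in\mathbb R^{K\times D}$ as a GP in the target location, with variance $s^2$ and $L_2$ inducing inputs. As in the original theorem, the working dimension equals $K$. The inducing outputs $\V R$ follow a learned variational law, whose form will not matter. Given $\V R$, the data, and the target, the entries of $\V W$ are independent Gaussians with means and variances
\begin{equation}\label{eq:conditional}
\overline W_{kd}=\V k_k^\top\V K_k^{-1}\V R_{:kd},
\qquad
\tau_k=s^2-\V k_k^\top\V K_k^{-1}\V k_k .
\end{equation}
Here $\V K_k$ is the covariance matrix of the inducing inputs for row $k$, and $\V k_k$ is their covariance vector with the target.

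The fitted model also supplies hard labels $\widehat r_i\in\{0,1\}$ and an analytic predictive mean $\widehat\mu_*$. Its risk is
\[
\mathcal R=\E\bigl[\{\widehat\mu_*-f(\V z_*)\}^2\bigr].
\]
Expectations run over the training data, the target, and, where present, $(\V R,\V W)$.

\section{Gated Local Prediction}\label{sec:gated}

\subsection{One Linear System for All Gates}

For labels $\V r\in\{0,1\}^n$ and coordinates $\V Z=(\V z_1,\dots,\V z_n)$, define
\begin{equation}\label{eq:system}
A_{ij}=r_ir_j\,C(\|\V z_i-\V z_j\|),\qquad
b_i=r_i\,C(\|\V z_i-\V z_*\|),\qquad
(\V A+\lambda\V I)\V w=\V b,
\end{equation}
and set
\[
F(\V r,\V Z,\V y)=\mu+\V w^\top(\V y-\mu\V 1).
\]
The matrix $\V A$ is positive semidefinite, so $\V w$ is well defined. If $r_i=0$, the $i$th equation reads $\lambda w_i=0$. The other equations form the usual GP system on $S=\{i:r_i=1\}$. Hence $F$ equals~\eqref{eq:jgp}, even when $S$ is empty.

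\subsection{Reference and Oracle Predictors}\label{sec:predictors}

The \emph{reference} is the full local GP with the learned gate and projection:
\[
\widetilde\mu=F\bigl(\widehat{\V r},(\V z_*+\V W\V d_i)_{i\le n},\V y\bigr),
\qquad
\Eapp=\E\bigl[(\widehat\mu_*-\widetilde\mu)^2\bigr].
\]
By stationarity, this is the prediction at $\V W\V x_*$ from the inputs $\V W\V x_i$.

The \emph{oracle} uses the true labels and ideal coordinates:
\[
\mu^\circ=F(\V r^*,\V Z^\circ,\V y^\circ),
\qquad
\GPo=\E\bigl[\{\mu^\circ-f(\V z_*)\}^2\bigr].
\]
Its coordinates and responses may be exact or linearized, and its responses may be noisy or noiseless. Precisely, we allow any choice with
\begin{equation}\label{eq:oracle}
\V z_i^\circ,\ \V t_i\in\{g(\V x_i),\V\ell_i\},\qquad
\xi_i\in\{0,\varepsilon_i\},\qquad
y_i^\circ=f_{m_*}(\V t_i)+\xi_i\quad\text{when }r_i^*=1 .
\end{equation}
When $r_i^*=0$ the response has weight zero, and we set $y_i^\circ=f(g(\V x_i))$.

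The two predictors share $\mu$, $\lambda$, and $C$. These may be the true regional values, or they may be fitted to the data.

\section{Theoretical Results}\label{sec:theory}

The first three assumptions are those of \citet{xu2025}, except that we omit the reproducing-kernel norm bound from the second. All constants are deterministic.

\begin{assumption}[Latent map]\label{ass:g}
The map $g$ is twice continuously differentiable on a neighborhood containing the segments $[\V x_*,\V x_i]$, and there $\|\nabla^2g(\V x)[\V u,\V u]\|\le M_g\|\V u\|^2$ for all $\V u$.
\end{assumption}

\begin{assumption}[Regional functions]\label{ass:f}
Each $f_m$, with its local extension, is $L_f$-Lipschitz between nearby points. We use this only as $|f_{m_*}(g(\V x_i))-f_{m_*}(\V\ell_i)|\le L_f\|g(\V x_i)-\V\ell_i\|$ when $r_i^*=1$.
\end{assumption}

\begin{assumption}[Gate]\label{ass:gate}
$\E\bigl[n^{-1}\sum_{i\le n}\mathbb I\{\widehat r_i\ne r_i^*\}\bigr]\le\epsilon_n$, where without loss of generality $\epsilon_n\le1$.
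\end{assumption}

The next three are our explicit forms of the response, noise, kernel, domain, and Nystr\"om conditions named in their theorem. Their subset-stability condition is not needed.

\begin{assumption}[Response and noise]\label{ass:y}
Almost surely, $|f(g(\V x_i))-\mu|\le B$ for $i\le n$. Given all training inputs and the target, each $\varepsilon_i$ has second moment at most $\sigma_\varepsilon^2$.
\end{assumption}

\begin{assumption}[Kernel]\label{ass:k}
Almost surely, $C$ is $L_C$-Lipschitz and $\lambda\ge\lambda_0>0$.
\end{assumption}

\begin{assumption}[Domain and conditional Nystr\"om error]\label{ass:w}
The domain $\mathcal X$ has diameter at most $\Delta$, and $\E\tau_k\le C_T\,T(L_2)$ for each $k$.
\end{assumption}

These conditions are mild. If the responses and $\mu$ are bounded by $B_y$ and the noise is conditionally centered, then $|f(g(\V x_i))|\le B_y$, and $B=2B_y$ works. Bounded responses are not required, however. Xu and Park assume that $f_m-\mu_m$ has norm at most $B_f$ in the reproducing-kernel space of the regional GP, whose mean and variance are $\mu_m$ and $a_m$. This gives $|f_m-\mu_m|\le B_f\sqrt{a_m}$, so for $\mu=\mu_{m_*}$ one can take
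\[
B=\max_{m,m'}|\mu_m-\mu_{m'}|+B_f\max_m\sqrt{a_m}.
\]
Gaussian noise is therefore covered without truncation. The Lipschitz condition on $C$ holds for the squared-exponential kernel and for Mat\'ern kernels of smoothness at least $1/2$. By the Cauchy--Schwarz inequality, it also holds whenever the canonical metric of the kernel is at most a multiple of the Euclidean one. Finally, $T(L_2)$ enters only as a bound for the variances in~\eqref{eq:conditional}, so any valid Nystr\"om estimate can be used.

Put
\[
\kappa=n/\lambda_0,\qquad \Gamma=\kappa(1+2\sqrt\kappa)\,B .
\]
The analysis rests on one deterministic inequality.

\begin{lemma}[Joint stability]\label{lem:stability}
Let Assumption~\ref{ass:k} hold, and let $\V v\in\mathbb R^n$ satisfy $\|\V v-\mu\V 1\|_n\le B$. For any $(\V r,\V Z,\V y)$ and $(\V r',\V Z',\V y')$, put $e_i=|r_i-r_i'|+L_C\|\V z_i-\V z_i'\|$. Then
\[
|F(\V r,\V Z,\V y)-F(\V r',\V Z',\V y')|
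\le\Gamma\|\V e\|_n+\sqrt\kappa\,\bigl(\|\V y-\V v\|_n+\|\V y'-\V v\|_n\bigr).
\]
\end{lemma}

To state the risk bound, write
\[
\mathcal P=\E\Bigl[\frac1n\sum_{i\le n}\|(\V W-\V W_*)\V d_i\|^2\Bigr],
\qquad
\delta=\frac{M_g}{2}\sqrt{\E[\rho^4]} .
\]

\begin{theorem}[Risk decomposition]\label{thm:main}
Under Assumptions~\ref{ass:g}--\ref{ass:k}, for every oracle in~\eqref{eq:oracle},
\begin{equation}\label{eq:explicit}
\begin{aligned}
\sqrt{\mathcal R}\le{}&\sqrt{\Eapp}+\Gamma L_C\sqrt{\mathcal P}
+(\Gamma L_C+\sqrt\kappa\,L_f)\,\delta+2\sqrt\kappa\,\sigma_\varepsilon\\
&+\Gamma\sqrt{\epsilon_n}+\sqrt{\GPo}.
\end{aligned}
\end{equation}
If Assumption~\ref{ass:w} also holds, then
\begin{equation}\label{eq:main}
\begin{aligned}
\mathcal R\lesssim{}&
\underbrace{\Eapp}_{\text{approximation}}
+\underbrace{KD\,T(L_2)+\E\|\overline{\V W}-\V W_*\|_F^2}_{\text{projection}}\\
&+\underbrace{\E[\rho^4]+\sigma_\varepsilon^2}_{\text{local approximation}}
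+\underbrace{\epsilon_n}_{\text{gating}}
+\underbrace{\GPo}_{\text{oracle regression}} .
\end{aligned}
\end{equation}
The hidden constant depends only on $\kappa,B,L_C,L_f,M_g,\Delta$, and $C_T$. The gating contribution is at most $6\Gamma^2\epsilon_n=O(B^2\epsilon_n)$.
\end{theorem}

Since $\epsilon_n\le\epsilon_n^{2/3}$, inequality~\eqref{eq:main} gives the bound in Theorem~1 of \citet{xu2025}. Taking $B=2B_y$ also gives their gating estimate $O(B_y^2\epsilon_n^{2/3})$. As in their statement, the constants depend on $n$, here only through $n/\lambda_0$.

Lemma~\ref{lem:stability} holds for every realization of the data. The gate, the projection, and the hyperparameters may therefore depend in any way on the noise in the responses they are applied to. This matters for DJGP, which learns all three from those responses.

\begin{remark}[Other references]
The proof of~\eqref{eq:explicit} does not use the law of $\V W$. The theorem thus remains true if the reference is evaluated at $\overline{\V W}$, and then the term $T(L_2)$ is absent. It also remains true if $\widetilde\mu$ is averaged over $(\V R,\V W)$. Indeed, $\mu^\circ$ does not depend on that draw, so by Jensen's inequality averaging cannot increase $\E[(\widetilde\mu-\mu^\circ)^2]$, which is the quantity the proof bounds.
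\end{remark}

\begin{remark}[Removing the factor $D$]
Given $\V R$, the data, and the target, independence of the entries of $\V W$ shows that $\|(\V W-\V W_*)\V d_i\|^2$ has mean $\|\V d_i\|^2\sum_k\tau_k+\|(\overline{\V W}-\V W_*)\V d_i\|^2$. Hence
\[
\mathcal P\le\E\Bigl[\rho^2\Bigl(\sum_{k\le K}\tau_k+\|\overline{\V W}-\V W_*\|^2\Bigr)\Bigr],
\]
and $KD\,T(L_2)$ in~\eqref{eq:main} can be replaced by $K\,T(L_2)$.
\end{remark}

\begin{remark}[Removing the noise term]
Suppose that $|y_i-\mu|\le B$ and that the oracle uses the observed responses. Lemma~\ref{lem:stability} then applies with $\V v=\V y=\V y'$, and the same proof gives~\eqref{eq:explicit} with $\sigma_\varepsilon$ and $L_f$ replaced by zero. This is the more informative form when the working noise variance equals $\sigma_\varepsilon^2$, because $\kappa\sigma_\varepsilon^2\ge na$ is then not small.
\end{remark}

\begin{remark}[The gating exponent]
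For a general gate satisfying Assumption~\ref{ass:gate}, the power of $\epsilon_n$ cannot be raised. Take $n=K=D=1$, $g(x)=x$, $f(z)=\mathbb I\{z>0\}$, $W=\lambda=1$, $\mu=0$, and no noise. Let $x_*=0$ and $x_1=h>0$, let the gate retain $x_1$ with probability $\epsilon_n$, and let $\widehat\mu_*=\widetilde\mu$. Then $\mathcal R=\epsilon_nC(h)^2/4$, which tends to $\epsilon_n/4$ as $h\to0$. All other terms in~\eqref{eq:main} vanish in that limit.
\end{remark}

Appendix~\ref{app:lemma} proves Lemma~\ref{lem:stability}, and Appendix~\ref{app:theorem} deduces Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

We derived the DJGP risk decomposition from one perturbation bound for a regularized linear system. Once the gate is written inside the kernel, stability under a change of subset follows from the same calculation as stability under a change of coordinates. It no longer has to be assumed, and the gating term becomes linear in the mislabeling rate.

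\paragraph{Limitations.}
The definitions in Section~\ref{sec:predictors} and Assumptions~\ref{ass:y}--\ref{ass:w} follow the descriptions in the main text of \citet{xu2025}, and we have not compared them with the wording of the supplement. Like the original theorem, our result does not show that training makes the approximation, projection, or gating errors small. The constants grow polynomially in $n/\lambda_0$ and have not been optimized.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:stability}}\label{app:lemma}

Let $(\V A,\V b,\V w)$ and $(\V A',\V b',\V w')$ be the two systems~\eqref{eq:system}. For a GP $G$ with unit variance and correlation $C$,
\[
0\le\operatorname{Var}\Bigl(G(\V z_*)-\sum_iw_ir_iG(\V z_i)\Bigr)
=1-2\V b^\top\V w+\V w^\top\V A\V w
=1-\V w^\top\V A\V w-2\lambda\|\V w\|^2 .
\]
Hence $\|\V w\|\le\lambda^{-1/2}$, and likewise $\|\V w'\|\le\lambda^{-1/2}$.

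The labels and $|C|$ are at most $1$, and $C$ is $L_C$-Lipschitz. Changing one factor at a time in~\eqref{eq:system} therefore gives $|b_i-b_i'|\le e_i$ and $|A_{ij}-A_{ij}'|\le e_i+e_j$. Thus
\[
\|\V b-\V b'\|\le\|\V e\|,
\qquad
\|\V A-\V A'\|\le\|\V e\V 1^\top+\V 1\V e^\top\|_F\le2\sqrt n\,\|\V e\| .
\]
Subtracting the two systems gives
\[
(\V A+\lambda\V I)(\V w-\V w')=(\V b-\V b')-(\V A-\V A')\V w' .
\]
Since $\V A$ is positive semidefinite and $n/\lambda\le\kappa$, it follows that $\|\V w-\V w'\|\le\lambda^{-1}(1+2\sqrt\kappa)\|\V e\|$. Finally,
\[
F(\V r,\V Z,\V y)-F(\V r',\V Z',\V y')
=(\V w-\V w')^\top(\V v-\mu\V 1)+\V w^\top(\V y-\V v)-(\V w')^\top(\V y'-\V v).
\]
By the Cauchy--Schwarz inequality and $\|\cdot\|=\sqrt n\,\|\cdot\|_n$, the three terms are at most $\Gamma\|\V e\|_n$, $\sqrt\kappa\,\|\V y-\V v\|_n$, and $\sqrt\kappa\,\|\V y'-\V v\|_n$ in absolute value. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

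Apply Lemma~\ref{lem:stability} to the reference and the oracle with $v_i=f(g(\V x_i))$, as Assumption~\ref{ass:y} permits. Taylor's theorem and Assumption~\ref{ass:g} give $\|g(\V x_i)-\V\ell_i\|\le M_g\rho^2/2$. By~\eqref{eq:oracle} and Assumption~\ref{ass:f},
\begin{gather*}
e_i\le\mathbb I\{\widehat r_i\ne r_i^*\}+L_C\|(\V W-\V W_*)\V d_i\|+L_CM_g\rho^2/2,\\
|y_i-v_i|=|\varepsilon_i|,
\qquad
|y_i^\circ-v_i|\le|\varepsilon_i|+L_fM_g\rho^2/2 .
\end{gather*}
The neighbors are selected from the inputs alone, so $\E\|\V\varepsilon\|_n^2\le\sigma_\varepsilon^2$. An indicator equals its own square, so Assumption~\ref{ass:gate} and Minkowski's inequality give
\[
\sqrt{\E[(\widetilde\mu-\mu^\circ)^2]}
\le\Gamma\bigl(\sqrt{\epsilon_n}+L_C\sqrt{\mathcal P}+L_C\delta\bigr)
+\sqrt\kappa\,\bigl(2\sigma_\varepsilon+L_f\delta\bigr).
\]
Now~\eqref{eq:explicit} is the triangle inequality in $L^2$ applied to
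\[
\widehat\mu_*-f(\V z_*)=(\widehat\mu_*-\widetilde\mu)+(\widetilde\mu-\mu^\circ)+\bigl(\mu^\circ-f(\V z_*)\bigr).
\]
Under Assumption~\ref{ass:w}, the conditional means and variances in~\eqref{eq:conditional} give
\[
\begin{aligned}
\mathcal P\le\Delta^2\,\E\|\V W-\V W_*\|_F^2
&=\Delta^2\Bigl(D\sum_{k\le K}\E\tau_k+\E\|\overline{\V W}-\V W_*\|_F^2\Bigr)\\
&\le\Delta^2\Bigl(C_TKD\,T(L_2)+\E\|\overline{\V W}-\V W_*\|_F^2\Bigr).
\end{aligned}
\]
Squaring~\eqref{eq:explicit} and using $(u_1+\dots+u_6)^2\le6(u_1^2+\dots+u_6^2)$ proves~\eqref{eq:main}, with gating contribution $6\Gamma^2\epsilon_n$. \qed

\end{document}
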